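\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}\ \ignorespaces}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\exo}{\mathcal{P}_{\mathrm{exo}}}
\newcommand{\pre}{\mathcal{P}_{\mathrm{pre}}}
\DeclareMathOperator{\var}{Var}

\begin{document}

\begin{center}
{\large\bfseries Heavy-Tailed Errors as Natural Experiments\\ in Short Binary Choice Panels}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

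\noindent\textbf{ABSTRACT}

\medskip

\noindent When individual effects are unrestricted, single-period choice probabilities say nothing about the tail of the latent error.
We find how many periods reveal that tail, and show that a heavy tail identifies causal effects without an observed instrument.
We assume an additive index, i.i.d.\ errors with comparable left and right tails, and a covariate that can jump by an arbitrarily large amount in the last period.
If the covariate is strictly exogenous and enough individuals change their choices, two periods determine the tail index within a sharp factor of two, and three determine it exactly.
If the error is also subexponential, four periods identify the average effect of the last choice on any bounded outcome whose potential values are independent of the last error.
The effect is that for earlier switchers, in the limit of large jumps.
Three periods do not suffice, and under logit or probit no number does.
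For Pareto-type tails we obtain the minimax rate and attain it without knowing the tail indices.
We do the same under unrestricted feedback for panels longer than an explicit threshold.

\medskip

\noindent\textbf{KEYWORDS:} Binary choice; panel data; tail index; state dependence; minimax rate.

\section{Introduction}\label{sec:intro}

Short panels of binary choices are used to separate permanent differences among agents from transitory shocks, and to learn whether a choice made today affects what happens tomorrow.
Most of this work takes the shocks to be logistic or normal.
\citet{JLWX} ask whether they are heavy-tailed instead.
They propose a test based on the largest covariate values among agents who choose zero, and they show that a heavy tail can slow the special regressor estimator.

In a panel, their test is applied to each period's choice probability.
That probability mixes the error with the individual effect, and with an unrestricted effect any choice probability is compatible with logit.
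A rejection therefore does not distinguish rare large shocks from dispersed heterogeneity.
This leaves two questions.
Can a short panel reveal the tail of the error itself?
And what can be done with the knowledge that it is heavy?
We answer both.
A heavy tail turns out to identify causal effects that are not identified under logit or probit, however long the panel.

The mechanism is visible in one period.
Let $Y=I(X+\alpha-\varepsilon\ge0)$, where $\alpha$ is an unobserved confounder and $\varepsilon$ is an independent error with survival function $\Fb$.
At $X=x$, agents with $\alpha=a>0$ choose zero $\Fb(x+a)/\Fb(x)$ times as often as agents with $\alpha=0$.
As $x\to\infty$,
\begin{equation}\label{eq:ratio}
\frac{\Fb(x+a)}{\Fb(x)}\longrightarrow
\begin{cases}0&\text{for normal errors},\\ e^{-a}&\text{for logistic errors},\\ 1&\text{for Student-}t\text{ errors}.\end{cases}
\end{equation}
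In the first two cases, those who choose zero despite a large covariate are selected on $\alpha$.
In the third they were hit by one very large shock, which is about equally likely to hit any type.
They form a randomly drawn control group.

This argument holds $a$ fixed, whereas an unrestricted effect can be of the same order as $x$.
Earlier choices remove that possibility.
Suppose the covariate is zero for three periods and $x$ in the fourth, and consider the history $(1,1,0,0)$.
One large shock in the last period explains it.
An effect near $-x$ would require two large shocks, one for each early one, and the early zero makes a large positive effect unlikely.
The first explanation therefore dominates, provided the history $(1,1,0)$ is not itself rare.
With one period fewer, the two explanations require one large shock each.

Our results make this count exact.
Theorem \ref{thm:tail} shows that two periods determine the tail index $\xi$ of the error within a factor of two, and that three determine it exactly.
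Theorem \ref{thm:causal} shows that four periods identify the average causal effect of the last choice when the error is subexponential.
The outcome may depend in any way on the covariates, the individual effect, and all earlier shocks.
Both theorems assume a strictly exogenous covariate with unbounded jumps, comparable left and right error tails, and a lower bound on an observable switching probability.
The effect identified is that for earlier switchers as the jump grows.

Theorems \ref{thm:upper} and \ref{thm:lower} give the optimal rate for Pareto-type tails.
Let $\lambda$ be the tail index of the jump, and let $\gamma=\lambda\xi/(\lambda+\xi)$ be the conditional index of \citet{JLWX}.
With $T$ periods, set
\begin{equation}\label{eq:rate}
\delta_n=n^{-\gamma\rho/(1+2\gamma\rho)},\qquad
\rho=\min\left\{1-\frac{\theta\xi}{\lfloor (T-1)/2\rfloor},\ \frac{\lfloor (T-2)/2\rfloor}{\xi}-\theta\right\}.
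\end{equation}
Here $\theta=0$ under strict exogeneity, and $\theta=1/\lambda$ when the covariate may respond to past choices and to the individual effect in any way.
Whenever $\rho>0$, $\delta_n$ is the minimax rate for the causal effect, for the tail index, and for the slope under a known link.
The feedback case needs no bound on the switching probability.
In that case four periods suffice if the jump has a heavier tail than the error, and they fail for the causal effect if it has a lighter one.
Table \ref{tab:map} collects the results.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Covariate & Periods & Tail index $\xi$ & Causal effect\\
\midrule
Strictly exogenous & $T=1$ & not identified & \\
 & $T=2$ & within a factor of two & \\
 & $T=3$ & rate $1/\log n$ & not identified\\
 & $T\ge4$ & rate $\delta_n$ & rate $\delta_n$\\
Predetermined & $\lfloor(T-2)/2\rfloor<\xi/\lambda$ & & not identified\\
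 & $\lfloor(T-2)/2\rfloor>\xi/\lambda$ & rate $\delta_n$ & rate $\delta_n$\\
\bottomrule
\end{tabular}
\caption{What $T$ periods deliver for symmetric Pareto-type errors under the assumptions of Sections \ref{sec:model} to \ref{sec:inference}. Rates are minimax. ``Not identified'' means that two admissible structures with different values generate the same data. No claim is made in the empty cells.}
\label{tab:map}
\end{table}

\paragraph{Related literature.}
The closest papers are \citet{JLWX} and \citet{LiuWang}.
They derive the relation among $\gamma$, $\lambda$ and $\xi$ in a cross section.
The second also estimates panel models with unit-specific tails, by a conditional logit on tail observations.
Our questions are the number of periods needed when an additive effect can offset the covariate, the optimal rate, and the effect of the choice on another outcome.
\citet{BCR} test a specified link under unrestricted effects, whereas our link is unknown.

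Identification at infinity goes back to \citet{Chamberlain86} and \citet{Heckman90}, and \citet{KhanTamer} study its rates.
\citet{DOY} apply it to dynamic panels.
These methods rely on the agents who make the choice that the extreme covariate predicts.
We rely on those who do not, and compare them with others who have the same covariate, so the covariate need not be excluded from the outcome.
Other extremal approaches to confounding use the tail of the outcome \citep{DM,WangMiao} or of a proxy \citep{BodikThams}.
Our heavy-tailed variable is never observed.

\citet{Manski87} identifies panel coefficients up to scale without a known link, and \citet{Chamberlain10} shows that with two periods only logit has positive information.
\citet{BDG} show that with a binary predetermined covariate the slope is generally not identified at any $T$.
\citet{HonoreLewbel} allow predetermined covariates, given a special regressor that is conditionally independent of the effect.
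The problem of separating state dependence from heterogeneity \citep{Heckman81} has been addressed with a common index in all periods \citep{HK} and with nonparametric bounds \citep{Torgovitsky}.
\citet{AI} remove confounding through sufficient statistics for the individual effect, which logit provides.
Our argument needs neither a sufficient statistic nor a model for the outcome.

Several ingredients are borrowed.
The limit \eqref{eq:ratio} underlies Bayesian outlier rejection \citep{Dawid,OHagan79}, and resolving conflicts by adding tail exponents is the idea of \citet{OHagan90}.
Measuring confounding by ratios of choice probabilities within matched pairs follows \citet{Rosenbaum}.
The lower bounds combine the tail perturbation of \citet{HallWelsh} with a quantitative version of the linear independence argument in \citet{Chamberlain10}.

\paragraph{Organization.}
Section \ref{sec:model} sets out the model, Section \ref{sec:ident} treats identification, and Section \ref{sec:inference} gives the estimators and their optimality.
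Section \ref{sec:conclusion} concludes.
The Appendix contains the proofs.

\paragraph{Notation.}
We write $\Fb=1-F$ and $r=1/\xi$, and drop the individual subscript where possible.
The relation $u\lesssim v$ means that $u$ is at most a constant times $v$, and $u\asymp v$ means that both $u\lesssim v$ and $v\lesssim u$.
A distribution $F$ is subexponential if $\Fb(x+h)/\Fb(x)\to1$ for every $h$ and $\Prob(\varepsilon_1+\varepsilon_2>x)/\Fb(x)\to2$ for independent draws from $F$.
Regularly varying tails, lognormal tails, and Weibull tails with shape below one are subexponential \citep{FKZ}.
A structure is a joint law of all observed and latent variables.

\section{The Model and the Estimands}\label{sec:model}

Choices are generated by
\begin{equation}\label{eq:model}
Y_t=I(X_t+\alpha+S_t-\varepsilon_t\ge0),\qquad t=1,\ldots,T.
\end{equation}
We observe $X=(X_1,\ldots,X_T)$, the choices, and an outcome $W=W(Y_T)$ for $n$ i.i.d.\ individuals.
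The potential outcomes are $W(0)$ and $W(1)$.

\begin{assumption}[Model]\label{ass:model}
There are $\sigma$-fields $\cH_0\subset\cdots\subset\cH_T$ and a constant $K\ge1$ such that:
\begin{enumerate}[(i).]
\item $\alpha\in[-\infty,\infty]$ is $\cH_0$-measurable, $X_t$ and $S_t$ are $\cH_{t-1}$-measurable, and $|S_t|\le K$.
\item $\varepsilon_t$ is $\cH_t$-measurable and independent of $\cH_{t-1}$, with a continuous distribution function $F$ such that $0<F<1$.
\item $W(0)$ and $W(1)$ lie in $[0,1]$ and are $\cH_{T-1}$-measurable.
\end{enumerate}
\end{assumption}

The term $S_t$ need not be observed, and $K$ need not be known.
It can contain time effects, lagged choices, bounded controls, and bounded time-varying confounders.
Infinite values of $\alpha$ describe individuals who never switch.
The covariate is \emph{predetermined}, since it may depend in any way on $\alpha$ and on past shocks.
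We call it \emph{strictly exogenous} if all of $X$ is $\cH_0$-measurable.

Part (iii) is the exclusion restriction.
It says that the last error affects the outcome only through the last choice.
It does not require the outcome to be determined early, because later shocks that are independent of $\varepsilon_T$ can be included in $\cH_{T-1}$.

\begin{example}[State dependence]
Let $Y_t$ indicate that a firm patents, and let $W=Y_{T+1}$.
Then $W(1)-W(0)$ is the effect of patenting on patenting next year.
Part (iii) holds if the transitory shock $\varepsilon_T$ matters for next year only through $Y_T$.
The rule that determines $Y_{T+1}$ is otherwise arbitrary and need not have the form \eqref{eq:model}.
\end{example}

One period contains no information about $F$.
Given any choice probability $q_1(x)\in(0,1)$ and any strictly increasing $F$, the effect $\alpha=\Fb^{-1}\{q_1(X_1)\}-X_1$ with $S_1=0$ yields $\Prob(Y_1=0\mid X_1)=q_1(X_1)$.

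We therefore use the first $T-1$ periods as a reference.
Fix any $b\ge0$ and let
\[
\cX=\{x:|x_t-x_1|\le b\text{ for all }t<T\},\qquad \Delta=X_T-X_1 .
\]
We call $\Delta$ the jump.
The tolerance $b$ does not shrink with $n$.
Put $m=\lfloor T/2\rfloor$, $m'=T-1-m$, and $d=m-1$, so that $d\le m'\le m$.
An individual is \emph{anchored} on the event
\[
A=\{X\in\cX,\ Y_1+\cdots+Y_{T-1}=m\},
\]
on which the reference periods contain $m$ ones and $m'$ zeros.
Define
\begin{align*}
q(X)&=\Prob(Y_T=0\mid A,X),\\
\kappa(X)&=\E[W\mid A,X,Y_T=1]-\E[W\mid A,X,Y_T=0],\\
\tau(X)&=\E[W(1)-W(0)\mid A,X].
\end{align*}
The first two are observable, and the third is the causal estimand.
We say that the effect is constant if $\E[W(1)-W(0)\mid X,\alpha,Y_1,\ldots,Y_{T-1}]$ equals a number $\tau$.
Our positive results allow heterogeneous effects, and our negative results hold even for constant ones.

\section{Identification}\label{sec:ident}

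\subsection{Preliminaries and Assumption}

This section treats a strictly exogenous covariate.
Its distribution may be thin-tailed, but large jumps must occur, and some of those who receive them must switch.

\begin{assumption}[Exogeneity and Switching]\label{ass:exo}
$X$ is strictly exogenous, and $\Prob(X\in\cX,\Delta>x)>0$ for every $x$.
On $\{X\in\cX,\Delta\ge K\}$ we have $\Prob(A\mid X)\ge1/K$ if $T\ge3$, and $\Prob(Y_1\ne Y_2\mid X)\ge1/K$ if $T=2$.
\end{assumption}

The bound on switching concerns an observable probability, and it is the only restriction on the law of $\alpha$ given $X$.
It allows the effect to cancel the jump exactly for most of the population.
Some such condition is needed, since $\alpha=\infty$ is uninformative.
Limits as $\Delta\to\infty$ are uniform over $X\in\cX$, up to null sets.

\subsection{The Tail Index}

\begin{theorem}\label{thm:tail}
Suppose Assumptions \ref{ass:model} and \ref{ass:exo} hold, and that $-\log\Fb(x)/\log x$ and $-\log F(-x)/\log x$ have a common limit $r=1/\xi\in(0,\infty]$.
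\begin{enumerate}[(a).]
\item Let $T=2$.
As $\Delta\to\infty$, every limit point of $-\log\Prob(Y_1=1,Y_2=0\mid X)/\log\Delta$ lies in $[r,2r]$.
For each $s\in(0,\infty)$ there is a law of the observables for which the identified set of $\xi$ is exactly $[1/s,2/s]$.
\item Let $T\ge3$.
Then $-\log q(X)/\log\Delta\to r$ as $\Delta\to\infty$, so $\xi$ is identified.
\end{enumerate}
\end{theorem}

Logit and probit have $r=\infty$, so two periods already separate them from polynomial tails.
The factor of two has a simple source.
A switch against the jump takes one large shock if the agent starts near indifference.
It takes two if the point of indifference lies midway between $X_1$ and $X_2$.
A switch within the reference periods tells these cases apart.

\subsection{The Causal Effect}

\begin{theorem}\label{thm:causal}
\begin{enumerate}[(a).]
\item Suppose Assumptions \ref{ass:model} and \ref{ass:exo} hold, $T\ge4$, $F$ is subexponential, and $F(-x)\le K\Fb(x)$ for $x\ge1$.
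Then, as $\Delta\to\infty$,
\begin{equation}\label{eq:tv}
\sup_{H\in\cH_{T-1}}\left|\Prob(H\mid A,X,Y_T=1)-\Prob(H\mid A,X,Y_T=0)\right|\longrightarrow0 .
\end{equation}
Moreover $\kappa(X)-\tau(X)\to0$ and $q(X)/\Fb(\Delta)\to1$.
In particular, a constant effect is identified.
\item Fix $F$ as in Assumption \ref{ass:model}(ii) and any law of $X$ with $\Prob(X\in\cX,\Delta>x)>0$ for every $x$.
Suppose that either
\begin{enumerate}[(i).]
\item $T=3$ and $\liminf_{x\to\infty}F(-x)/\Fb(x)>0$, or
\item $T\ge3$ and $\limsup_{x\to\infty}\Fb(x+h)/\Fb(x)<1$ for some $h>0$.
\end{enumerate}
Then there are two structures with this $F$, this law of $X$, $S_t\equiv0$, and binary $W$ that satisfy Assumptions \ref{ass:model} and \ref{ass:exo} and generate the same observables.
One has $W(1)=W(0)$, and the other has a constant effect $\tau>0$.
\end{enumerate}
\end{theorem}

Display \eqref{eq:tv} says that the last choice becomes randomly assigned.
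The two groups are balanced on the individual effect, the terms $S_t$, all earlier shocks, and both potential outcomes.
No knowledge of $F$ is used, and $\kappa$ is a plain difference in means.
The comparison is made where the propensity score approaches one, which is the region that trimming for limited overlap discards.

Part (b) shows that neither the fourth period nor the heavy tail can be dropped.
Condition (i) covers every symmetric law.
Condition (ii) covers the logistic and the normal.
Part (b) does not conflict with identification in the dynamic logit model, which also specifies the outcome equation.

\begin{remark}[What is removed]\label{rem:scale}
A heavy tail removes confounders that shift the index.
It does not remove confounders that rescale the error, because $\Fb(x/\sigma)/\Fb(x)\to\sigma^{r}$ for a regularly varying tail.
Additivity in the level of the covariate and a common error law are therefore substantive assumptions.
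By \eqref{eq:tv} they have a testable implication: outcomes observed before period $T$ must become balanced across the two groups.
\end{remark}

\section{Estimation and Inference}\label{sec:inference}

We now specialize to Pareto-type tails and allow feedback.
Throughout, $T\ge3$.

\begin{assumption}[Tails]\label{ass:tails}
For some $r=1/\xi\in(0,\infty)$, $\lambda>0$, and $C\in[1/K,K]$:
\begin{enumerate}[(i).]
\item $|x^{r}\Fb(x)/C-1|\le K/x$ and $F(-x)\le K\Fb(x)$ for $x\ge1$.
\item $K^{-1}x^{-1/\lambda}\le\Prob(A,\ x<\Delta\le2x)\le Kx^{-1/\lambda}$ for $x\ge K$.
\end{enumerate}
\end{assumption}

Part (i) holds for every Student-$t$ law, and part (ii) concerns observables.
The constant $C$ also carries the slope when the link is known.
If $X_t$ has coefficient $\beta>0$ and the error has a known law with tail constant $C_\varepsilon$, dividing the index by $\beta$ gives \eqref{eq:model} with $C=C_\varepsilon\beta^{-r}$.
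Estimating $\beta$ is then the same as estimating $C$ with $r$ known.

Let $\exo$ be the class of structures that satisfy Assumptions \ref{ass:model} to \ref{ass:tails}, and set $\theta=0$ for it.
Let $\pre$ be the class that satisfies only Assumptions \ref{ass:model} and \ref{ass:tails}, and set $\theta=1/\lambda$ for it.
In the present notation, the exponent in \eqref{eq:rate} is
\[
\rho=\min\{1-\theta/(m'r),\ dr-\theta\}.
\]
It is positive exactly when $dr>\theta$.
This means $T\ge4$ in $\exo$ and $d>\xi/\lambda$ in $\pre$.

\subsection{The Estimators}

Lemma \ref{lem:rate} shows that the confounding bias at jumps above $c$ is at most of order $c^{-\rho}$.
About $nc^{-1/\gamma}$ anchored individuals with such jumps choose zero.
Bias and standard deviation balance at $c_n=n^{\gamma/(1+2\gamma\rho)}$, where both are of order $\delta_n$.

Split the sample in half.
In the first half, let $M$ be the largest jump among anchored individuals, and let $M_0$ be the largest among those who also have $Y_T=0$.
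Set
\[
\widetilde\lambda=\frac{\log M}{\log n},\qquad
\widetilde\gamma=\frac{\log M_0}{\log n},\qquad
\widetilde\xi=\frac{\widetilde\gamma\widetilde\lambda}{\widetilde\lambda-\widetilde\gamma}.
\]
Let $\widehat c$ be $c_n$ evaluated at these estimates, for whichever class is maintained.

The remaining steps use the anchored individuals of the second half and a threshold $c$.
Put $J_1=(c,2c]$ and $J_2=(4c,8c]$.
Let $Z_l$ count those with $\Delta_i\in J_l$ and $Y_{iT}=0$, and let $\Lambda_l(s)=\sum_{\Delta_i\in J_l}\Delta_i^{-s}$.
Define $\widehat\xi=1/\widehat r$ and, when $r$ is known, $\widehat C$ by
\[
\frac{\Lambda_1(\widehat r)}{\Lambda_2(\widehat r)}=\frac{Z_1}{Z_2},\qquad \widehat C=\frac{Z_1}{\Lambda_1(r)} .
\]
For the causal effect, sort those with $\Delta_i>c$ by $\Delta_i$ and form consecutive disjoint pairs $(i,j)$, discarding at most one individual.
Let $D$ count the pairs with $Y_{iT}\ne Y_{jT}$, and set
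\begin{gather*}
\widehat\tau=\frac1D\sum_{(i,j)}(Y_{iT}-Y_{jT})(W_i-W_j),\\
\widehat s^{\,2}=\sum_{(i,j)}\left\{(Y_{iT}-Y_{jT})(W_i-W_j)-\widehat\tau(Y_{iT}-Y_{jT})^2\right\}^2 .
\end{gather*}
The target is $\tau_n=\sum_i\omega_i\tau(X_i)/\sum_i\omega_i$.
The sums run over paired individuals, and $\omega_i=q(X_i)\{1-q(X_i)\}$ are the overlap weights of \citet{LMZ}.
For a constant effect, $\tau_n=\tau$.
Any statistic that is undefined is set to one.

\subsection{Rates and Confidence Intervals}

\begin{theorem}\label{thm:upper}
Fix $T\ge3$, $b$, $K$, and one of the classes $\exo$ and $\pre$.
\begin{enumerate}[(a).]
\item If the class is $\exo$, or if $\rho>0$, then $\widetilde\xi-\xi=O_p(1/\log n)$.
\item If $\rho>0$ and $c=\widehat c$, then $\widehat\tau-\tau_n$, $\widehat\xi-\xi$, and $\widehat C-C$ are $O_p(\delta_n)$.
\item If $\rho>0$, $c=\widehat c\log n$, and $\var(W\mid A,X,Y_T=0)\ge1/K$ when $\Delta\ge K$, then $D(\widehat\tau-\tau_n)/\widehat s$ converges in distribution to $N(0,1)$.
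\end{enumerate}
Each statement is uniform over the structures in the class whose $(\xi,\lambda)$ lie in a compact set on which its hypothesis holds.
\end{theorem}

No smoothness in $X$ is imposed on the outcome or on the law of $\alpha$.
Part (c) justifies the interval $\widehat\tau\pm1.96\,\widehat s/D$, whose length is of order $\delta_n$ up to a power of $\log n$.

\begin{remark}[A diagnostic for the error itself]
If an anchored individual has $Y_T=0$, then $\varepsilon_T-\varepsilon_t>\Delta-b-2K$ for some $t<T$.
Under Assumption \ref{ass:model} with logistic or normal errors, $M_0$ is therefore at most of order $\log n$ in probability.
Under the conditions of Theorem \ref{thm:upper}(a) it is of order $n^{\gamma}$.
Rejecting when $M_0>(\log n)^2$ makes both error probabilities vanish at each such structure.
\end{remark}

\begin{remark}[Serial correlation]\label{rem:unbounded}
Parts (b) and (c) remain true if $|S_t|\le K$ is weakened to $\E[|S_t|^{mr}\mid\cH_0]\le K$; see the proof of Lemma \ref{lem:rate}.
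The index may then contain a Gaussian autoregressive component that is correlated with the potential outcomes.
\end{remark}

\subsection{Optimality}

The lower bounds hold in a small submodel.
It has $S_t\equiv0$, $X_1=\cdots=X_{T-1}=0$, and an error law in the symmetric family
\begin{equation}\label{eq:family}
\Fb_{r,\sigma}(x)=F_{r,\sigma}(-x)=\tfrac12(1+x/\sigma)^{-r},\qquad x\ge0 .
\end{equation}
The slow rate is thus caused by the individual effects, and it persists when the link is parametric.

\begin{theorem}\label{thm:lower}
Fix $T\ge3$, $r=1/\xi\in(0,\infty)$, $\lambda>0$, and one of the classes $\exo$ and $\pre$.
There are $K$ and $c_0>0$ such that the following statements hold for all large $n$.
\begin{enumerate}[(a).]
\item Let $\rho>0$, and let $\psi$ be any one of $\tau$, $\xi$, and $C$.
There are structures $P_0$ and $P_1$ in the class such that every estimator $\widehat\psi$ satisfies
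\[
\max_{l\in\{0,1\}}P_l\left\{|\widehat\psi-\psi(P_l)|\ge c_0\delta_n\right\}\ge\tfrac14 .
\]
Both have jump index $\lambda$, and $P_0$ has error law $F_{r,1}$.
For $\tau$, $P_1$ has the same error law, the effects are constant, and $W$ is binary.
For $\xi$ and $C$, the error law of $P_1$ belongs to \eqref{eq:family}, with exponent $r+O(\delta_n)$ and $r$ respectively.
\item In $\exo$ with $T=3$, the statement for $\xi$ holds with $1/\log n$ in place of $\delta_n$.
\item In $\pre$ with $d<\xi/\lambda$, two structures with error law $F_{r,1}$ and different constant effects generate the same observables.
\end{enumerate}
\end{theorem}

Under strict exogeneity $\rho=\min\{1,d/\xi\}$.
If $\xi\le1$, four periods give the rate $n^{-\gamma/(1+2\gamma)}$, and no fixed number of further periods improves it.
For heavier tails, every second additional period helps until $d\ge\xi$.
The rate is $n^{-1/6}$ when $\lambda=\xi=1/2$ and $n^{-1/4}$ when $\lambda=\xi=1$, so the method calls for large samples.

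Feedback is harder because large jumps can be assigned to exactly those individuals whose early choices were flukes.
A jump of size $x$ followed by a zero has probability of order $x^{-1/\lambda-r}$ when the zero is due to a large shock.
Individuals with an effect near $-x$ can produce the same history with probability of order $x^{-mr}$.
The first channel dominates exactly when $d>\xi/\lambda$.
At $T=4$ this is the condition $\lambda>\xi$, and then $\rho=(1-\xi/\lambda)\min\{1,1/\xi\}$.

\section{Conclusion}\label{sec:conclusion}

In an additive binary choice panel, the tail of the transitory error determines whether an unexpected choice reveals an agent's type or only her luck.
Under the conditions above, a subexponential tail and three reference periods turn such choices into a control group.
Under logit or probit the confounding can persist at every panel length.
For Pareto-type tails, \eqref{eq:rate} gives the best attainable rate with or without feedback whenever $\rho>0$.

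The causal effect pertains to anchored individuals with large jumps, and extending it to others requires homogeneity.
We have not settled the boundary $d=\xi/\lambda$ under feedback, or the identified set of $\xi$ below it.
We have also not studied finite-sample performance.

\appendix
\section{Proofs}

We use two standard facts.

\emph{Two-point bound} \citep[Chapter 2]{Tsybakov}.
Let $\mathsf H^2=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ for one observation.
It is at most the $\chi^2$ divergence and at most the $L^1$ distance.
If $n\mathsf H^2\le1/4$, the two samples are within $1/2$ in total variation.
Every estimator then errs by at least $|\psi(P_0)-\psi(P_1)|/2$ with probability at least $1/4$ under one of the two laws.

\emph{Interpolation.}
If $N$ functions are linearly independent, there are $N$ points at which their evaluation matrix is invertible.
If functions indexed by $\Delta$ converge pointwise to them, their evaluation matrices at those points have bounded inverses for large $\Delta$.

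Throughout, $a=\alpha+X_1$, $B=b+K$, and
\[
p=\Prob(Y_T=0\mid\cH_{T-1})=\Fb(a+S_T+\Delta),\qquad e(X)=\E\left[|p-\Fb(\Delta)|\ \middle|\ A,X\right].
\]
A \emph{pattern} $y$ is a value of $(Y_1,\ldots,Y_{T-1})$, with $j$ ones and $j'=T-1-j$ zeros.
Since $2d\ge T-3$, every pattern satisfies
\begin{equation}\label{eq:count}
j\le d+1\quad\text{or}\quad j'\le d .
\end{equation}
A \emph{cell} is a value of $(X,y)$, and $\bar q=\E[p\mid\text{cell}]$.
The symbol $x_0$ denotes a sufficiently large constant.
Lemmas \ref{lem:basic} and \ref{lem:rate} serve the positive results, and Lemmas \ref{lem:confound} to \ref{lem:absorb} the negative ones.

\begin{lemma}\label{lem:basic}
Under Assumption \ref{ass:model} with $T\ge3$:
\begin{enumerate}[(a).]
\item $\Prob(A\mid\cH_0)\le2^TF(a+B)^m\Fb(a-B)^{m'}$.
\item $|q(X)-\Fb(\Delta)|\le e(X)$.
Both $|\kappa(X)-\tau(X)|$ and the left side of \eqref{eq:tv} are at most $e(X)/[q(X)\{1-q(X)\}]$.
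\end{enumerate}
\end{lemma}

\begin{proof}
Given $\cH_{t-1}$, the event $\{|X_t-X_1|\le b,Y_t=1\}$ has probability at most $F(a+B)$.
With $Y_t=0$ the bound is $\Fb(a-B)$.
Iterating and summing over patterns gives (a).

For (b), condition on $(A,X)$.
The effect is finite on $A$, so $q=\E p\in(0,1)$.
Also $|q-\Fb(\Delta)|\le e$, and hence $\E|p-q|\le2e$.
On $\cH_{T-1}$, conditioning further on $Y_T=0$ or $Y_T=1$ multiplies the law by $p/q$ or $(1-p)/(1-q)$.
These changes have total variation $\E|p-q|/(2q)$ and $\E|p-q|/\{2(1-q)\}$, whose sum is at most $e/\{q(1-q)\}$.
The sum bounds \eqref{eq:tv}.
It also bounds $|\kappa-\tau|$, because $W(0),W(1)\in[0,1]$.
\end{proof}

\begin{lemma}\label{lem:rate}
In either class, for $c\ge x_0$, we have $\E[\Fb(\Delta);A,\Delta>c]\asymp c^{-1/\gamma}$.
If $\rho>0$, then also $\E[e(X);A,\Delta>c]\lesssim c^{-1/\gamma-\rho}$.
\end{lemma}

\begin{proof}
Since $1/\gamma=1/\lambda+r$, the first claim follows by summing Assumption \ref{ass:tails} over dyadic intervals.

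Put $\tilde a=a+S_T$.
For $\Delta\ge x_0$,
\begin{equation}\label{eq:point}
\left|\frac{p}{\Fb(\Delta)}-1\right|\lesssim\min\left\{1,\frac{1+|\tilde a|}{\Delta}\right\}+\Delta^rI(\tilde a<-\Delta/2).
\end{equation}
This follows from Assumption \ref{ass:tails}(i) if $|\tilde a|\le\Delta/2$, from $p\le\Fb(\Delta)$ if $\tilde a>\Delta/2$, and from $p\le1$ otherwise.
By Lemma \ref{lem:basic}(a), $\Prob(A\mid\cH_0)\lesssim(1+a)^{-m'r}$ for $a\ge0$, and $\Prob(A\mid\cH_0)\lesssim(1+|a|)^{-mr}$ for $a<0$.
As $m\ge m'$,
\begin{equation}\label{eq:moments}
\E\left[(1+|\tilde a|)^{m'r}I(A)\mid\cH_0\right]\lesssim1,\qquad \Prob(A,\tilde a<-x/2\mid\cH_0)\lesssim x^{-mr}.
\end{equation}
These bounds survive under the moment condition of Remark \ref{rem:unbounded}.
Indeed, the event $\max_t|S_t|>|a|/2$ then has conditional probability $\lesssim|a|^{-mr}$, and off that event Lemma \ref{lem:basic}(a) applies with $B=b+|a|/2$.
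The same moment condition controls the contribution of $S_T$ to \eqref{eq:moments}.

Let $\E_x$ and $\Prob_x$ condition on $A$ and $x<\Delta\le2x$.
In $\pre$, take expectations in \eqref{eq:moments} and divide by $\Prob(A,x<\Delta\le2x)\gtrsim x^{-1/\lambda}$.
In $\exo$, first multiply by the $\cH_0$-measurable indicator of $\{X\in\cX,x<\Delta\le2x\}$, whose mean is at most $K\Prob(A,x<\Delta\le2x)$.
In both cases
\[
\E_x(1+|\tilde a|)^{m'r}\lesssim x^\theta,\qquad \Prob_x(\tilde a<-x/2)\lesssim x^{\theta-mr}.
\]
The second term of \eqref{eq:point} therefore has mean $\lesssim x^{\theta-dr}$.
If $m'r\ge1$, Jensen's inequality bounds the mean of the first by a multiple of $x^{\theta/(m'r)-1}$.
If $m'r<1$, the inequality $\min\{1,z\}\le z^{m'r}$ bounds it by a multiple of $x^{\theta-m'r}\le x^{\theta-dr}$.
Thus $\E_x|p-\Fb(\Delta)|\lesssim x^{-r-\rho}$.
Multiply by $Kx^{-1/\lambda}$ and sum over $x=c,2c,4c,\ldots$.
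\end{proof}

\begin{lemma}\label{lem:confound}
Fix a structure for the choices, $v\in(0,1]$, and an event $\mathcal T$ determined by the cell.
Suppose $\E[|p-\bar q|\mid\text{cell}]\ge v\bar q$ outside $\mathcal T$.
For $0<\tau\le v/4$ there are two specifications of binary potential outcomes, one with constant effect $\tau$ and one with $W(1)=W(0)$, for which $\mathsf H^2\le4\tau^2\Prob(\mathcal T,Y_T=0)$.
\end{lemma}

\begin{proof}
Generate the outcomes from an independent uniform variable added to $\cH_{T-1}$.
In the first specification let $W(1)$ have mean $1/2$ and $W(0)$ mean $1/2-\tau$.
In the second let $W(1)=W(0)$, with mean $1/2$ on $\mathcal T$ and wherever $\bar q=0$.
In every other cell $0<\bar q<1$.
There, put $\pi_z=\Prob(p>\bar q\mid\text{cell},Y_T=z)$, so that
\[
\pi_0-\pi_1=\frac{\E[|p-\bar q|\mid\text{cell}]}{2\bar q(1-\bar q)}\ge\frac v2 .
\]
Give the outcome the conditional mean $1/2-\tau\{I(p>\bar q)-\pi_1\}/(\pi_0-\pi_1)$, which lies in $[0,1]$.
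Its observed mean is $1/2$ given $Y_T=1$ and $1/2-\tau$ given $Y_T=0$, as in the first specification.
The observed laws differ only on $\mathcal T\cap\{Y_T=0\}$, where the conditional $\chi^2$ divergence is $4\tau^2$.
\end{proof}

\begin{lemma}\label{lem:imbalance}
Let $X\in\cX$ be strictly exogenous and $S_t\equiv0$.
Given $X$, let $a$ be uniform on a set of at most four points that contains zero.
Write $w_y(a)=\Prob(y\mid X,a)$ and $R(a)=\Fb(a+\Delta)/\Fb(\Delta)$.
Then, with the maximum taken over that set,
\[
\E[|p-\bar q|\mid X,y]/\bar q\ \gtrsim\ \min\left\{1,\ \max_aw_y(a)|R(a)-1|\right\}.
\]
\end{lemma}

\begin{proof}
Call the left side $v$ and put $z=\Fb(\Delta)/\bar q$.
Each point has posterior mass at least $w_y(a)/4$, so $w_y(a)|zR(a)-1|\le4v$.
On $\cX$, $w_y(0)$ is at least a constant $w_*>0$, and hence $|z-1|\le4v/w_*$.
If $v\le w_*/8$, then $z\ge1/2$ and $w_y(a)|R(a)-1|\le2(4v+4v/w_*)$.
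\end{proof}

\begin{lemma}\label{lem:absorb}
Let $F=F_{r,1}$, $T\ge3$, $\rho=\min\{1,dr\}$, and $w_l=F^l\Fb^{T-1-l}$ for $0\le l\le T-1$.
There are points $a_1,\ldots,a_N$ with the following property, where at least one is a constant and each of the others is a constant or $s\Delta$ for a constant $s\notin\{0,-1\}$.
For $\Delta\ge x_0$ and each $j$ there is $v^{j}\in\mathbb R^N$ such that, for all $l$,
\begin{equation}\label{eq:system}
\sum_iv^j_iw_l(a_i)=0,\qquad\sum_iv^j_iw_l(a_i)\Fb(a_i+\Delta)=I(l=j),
\end{equation}
with $\|v^0\|\lesssim1$ and $\|v^j\|\lesssim\Delta^{r+\rho}$ for $j\ge1$.
\end{lemma}

\begin{proof}
We build three blocks of points by interpolation and take their union.

\ppart{Central block}
For fixed $a$, $g_\Delta(a)=\Delta\{\Fb(a+\Delta)/\Fb(\Delta)-1\}\to-ra$.
A linear relation among the functions $w_l(a)$ and $aw_l(a)$ reads $P(u)+Q(u)F^{-1}(u)=0$ on $(0,1)$, for polynomials $P$ and $Q$.
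If $Q\ne0$, the continuous function $F^{-1}$ is rational and hence smooth.
But its second derivative jumps at $1/2$.
So the $2T$ functions are independent.
Solving $\sum v_iw_l(a_i)=0$ and $\sum v_iw_l(a_i)g_\Delta(a_i)=I(l=j)\Delta/\Fb(\Delta)$ gives \eqref{eq:system} with $\|v\|\lesssim\Delta^{r+1}$.

\ppart{Left block}
At $a=-s\Delta$ with $s>0$ and $s\ne1$, we have $w_l(a)/F(-\Delta)^l\to s^{-lr}$ and $\Fb(a+\Delta)\to I(s>1)$.
The functions $s^{-lr}$ and $s^{-lr}I(s>1)$ are independent.
This gives \eqref{eq:system} with $\|v\|\lesssim\Delta^{jr}$.

\ppart{Right block}
Write $l'=T-1-l$.
At $a=s\Delta$ with $s>0$, we have $w_l(a)/\Fb(\Delta)^{l'}\to s^{-l'r}$ and $\Fb(a+\Delta)/\Fb(\Delta)\to(1+s)^{-r}$.
A nontrivial relation among $s^{-l'r}$ and $s^{-l'r}(1+s)^{-r}$ would make $h(z)=(1+z^{1/r})^{-r}$ rational in $z=s^r$.
Since $1-h(z)\sim rz^{1/r}$ at zero, $k=1/r$ would be an integer.
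Since $h^k=1/(1+z^k)$ has simple poles, $k$ would equal one.
For $r\ne1$ we thus obtain \eqref{eq:system} with $\|v\|\lesssim\Delta^{r+j'r}$.

\smallskip
Use the left block for $j=0$.
For $j\ge1$, use the central block if $\rho=1$.
Otherwise $\rho=dr<1$, and by \eqref{eq:count} the left or right block gives the bound.
The only case not yet covered is $r=1$, $T=3$, $j=2$.
There $1$, $s^{-1}$, $s^{-2}$, and $(1+s)^{-1}$ are independent.
A right block therefore solves the first set of equations in \eqref{eq:system}, and the second for $l=2$, with $\|v\|\lesssim\Delta$.
The residuals for $l=0,1$ are bounded, and subtracting bounded multiples of $v^0$ and $v^1$ removes them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
\ppart{Part (a)}
Iterated conditioning gives
\[
F(a-K)\Fb(a+\Delta+K)\le\Prob(Y_1=1,Y_2=0\mid\cH_0)\le F(a+K)\Fb(a+\Delta-K).
\]
The right side is at most $F(K-\Delta/2)+\Fb(\Delta/2-K)$, so every limit point is at least $r$.
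For $a\notin[-\Delta-L,L]$, the probability of $Y_1\ne Y_2$ is at most $2\Fb(L-K)+2F(K-L)$, which is below $1/(2K)$ for a large constant $L$.
By Assumption \ref{ass:exo}, that interval has conditional probability at least $1/(2K)$.
On it the left side is at least $F(-\Delta-L-K)\Fb(\Delta+L+K)$, so every limit point is at most $2r$.

For sharpness take $S_t=W=X_1=0$, any unbounded law for $\Delta$ on $[x_0,\infty)$, and $F=F_{r,1}$ with $r\in[s/2,s]$.
Put $t=(1+\Delta/2)^{-s}$.
The odds of the history $(1,0)$ against $(0,1)$ are
\[
O(a)=\frac{F(a)\Fb(a+\Delta)}{\Fb(a)F(a+\Delta)} .
\]
They satisfy $O(-\Delta/2)\le(1+\Delta/2)^{-2r}\le t$ and $O(a_0)\ge\frac12\{1+\Delta/(1+a_0)\}^{-s}\ge t$, for large $a_0$ and $x_0$ that depend only on $s$.
Let $a_*$ be the smallest point of $[-\Delta/2,a_0]$ with $O(a_*)=t$.
Put $\pi=(1+a_0)^{-s}/16$, so that $\Fb(a_*)F(a_*+\Delta)\ge4\pi$.
Give $a_*$ the mass $\pi/\{\Fb(a_*)F(a_*+\Delta)\}\le1/4$.
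The histories $(0,1)$ and $(1,0)$ then have probabilities $\pi$ and $\pi t$.
Divide the remaining mass between $\pm\infty$ so that $(0,0)$ and $(1,1)$ each have probability $(1-\pi-\pi t)/2$, which is possible because this number exceeds $1/4$.
The observed law does not depend on $r$, and its limit point is $s$.
The bounds above exclude every $r\notin[s/2,s]$.

\ppart{Part (b)}
By Lemma \ref{lem:basic}(a) and Assumption \ref{ass:exo}, $\Prob(a>L\mid A,X)\le2^TK\Fb(L-B)\le1/2$ for a large constant $L$.
Likewise $\Prob(a<-\Delta/2\mid A,X)\le2^TKF(B-\Delta/2)$.
Hence
\begin{equation}\label{eq:sandwich}
\tfrac12\Fb(\Delta+L+K)\le q(X)\le\Fb(\Delta/2-K)+2^TKF(B-\Delta/2),
\end{equation}
and taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:causal}]
\ppart{Part (a)}
By Lemma \ref{lem:basic}(b) it suffices to show $e(X)/\Fb(\Delta)\to0$.
Since $m\ge2$ and $m'\ge1$, Lemma \ref{lem:basic}(a) and Assumption \ref{ass:exo} give
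\[
\frac{e(X)}{\Fb(\Delta)}\le2^TK\sup_{a\in\mathbb R,\,|s|\le K}F(a+B)^2\,\Fb(a-B)\left|\frac{\Fb(a+s+\Delta)}{\Fb(\Delta)}-1\right|.
\]
Fix $L>B+1$.
Over $|a|\le L$ the supremum vanishes, because $\Fb$ is monotone and $\Fb(\Delta\pm(L+K))/\Fb(\Delta)\to1$.
For $a>L$ the ratio lies in $[0,1]$, so the expression is at most $\Fb(L-B)$.
For $a=-u<-L$ the ratio is at least one, and $F(B-u)\le K\Fb(u-B)$.
The expression is then at most
\[
KF(B-L)\frac{\Fb(u-B)\Fb(\Delta-u-K)}{\Fb(\Delta)}\le KF(B-L)\frac{\Prob(\varepsilon_1+\varepsilon_2>\Delta-B-K)}{\Fb(\Delta)} .
\]
The right side is free of $u$ and converges to $2KF(B-L)$.
Let $L\to\infty$.

\ppart{Part (b)}
Outside $\{X\in\cX,\Delta\ge x_0\}$ set $\alpha=\infty$, so that $\bar q=0$.
On that set, let $a$ be uniform on $\{0,b-\Delta,\infty\}$ in case (i) and on $\{0,h\}$ in case (ii).
The atom at zero gives Assumption \ref{ass:exo}.

In case (i), the pattern with two ones has $w_y(\infty)=1$ and $R(\infty)=0$.
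Every other pattern has $w_y(b-\Delta)\gtrsim F(-\Delta)$ and $R(b-\Delta)-1\gtrsim1/\Fb(\Delta)$.
In case (ii), $w_y(h)$ and $1-R(h)$ are bounded away from zero.
In both cases Lemma \ref{lem:imbalance} gives the hypothesis of Lemma \ref{lem:confound} with a constant $v>0$ and $\mathcal T$ empty.
Thus $\mathsf H=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All constants depend only on $T$, $b$, $K$, and the compact set.

\ppart{Part (a)}
For large $x$, $\Prob(A,\Delta>x)\asymp x^{-1/\lambda}$ and $\Prob(A,Y_T=0,\Delta>x)\asymp x^{-1/\gamma}$.
The second relation follows from Lemmas \ref{lem:basic}(b) and \ref{lem:rate} if $\rho>0$, and from \eqref{eq:sandwich} in $\exo$.
Hence $\log M=\lambda\log n+O_p(1)$ and $\log M_0=\gamma\log n+O_p(1)$, which proves (a).
If $\rho>0$, the exponent of $c_n$ is locally Lipschitz in $(\lambda,\gamma)$, so $\log(\widehat c/c_n)=O_p(1)$.

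\ppart{Part (b)}
Conditioning on the first half, we may take $c$ to be nonrandom with $c\asymp c_n$.
Put $k=nc^{-1/\gamma}\to\infty$.
Let $\cG$ be generated by the covariates and anchoring indicators of the second half.
Individuals are independent given $\cG$, and the pairs and $\tau_n$ are $\cG$-measurable.
Write $f_i=\Fb(\Delta_i)$, $q_i=q(X_i)$, and $e_i=e(X_i)$.
For sums over anchored individuals with $\Delta_i>c$, Lemma \ref{lem:rate} and Markov's inequality give
\begin{equation}\label{eq:sums}
\sum f_i=O_p(k),\qquad\sum|q_i-f_i|\le\sum e_i=O_p(kc^{-\rho}).
\end{equation}
The number of anchored individuals in $J_l$ is binomial with mean $\asymp nc^{-1/\lambda}\to\infty$.
So $\Lambda_l(r)\asymp k$ with probability approaching one.

Given $\cG$, $Z_l$ has mean $C\Lambda_l(r)\{1+O(1/c)\}+O_p(kc^{-\rho})$ and variance at most its mean.
As $\rho\le1$,
\[
Z_l/\{C\Lambda_l(r)\}=1+O_p(c^{-\rho}+k^{-1/2})=1+O_p(\delta_n).
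\]
This gives the claim for $\widehat C$.
The derivative of $\log\{\Lambda_1(s)/\Lambda_2(s)\}$ is a weighted mean of $\log\Delta_i$ over $J_2$ minus one over $J_1$, and so is at least $\log2$.
Hence $\widehat r$ is well defined with probability approaching one, and $\widehat r-r=O_p(\delta_n)$.

For a pair put $U=(Y_{iT}-Y_{jT})(W_i-W_j)-\tau_n(Y_{iT}-Y_{jT})^2$, so that $D(\widehat\tau-\tau_n)=\sum U$.
With $\mu_{iz}=\E[W\mid A,X=X_i,Y_T=z]$,
\[
\E[U\mid\cG]=(1-q_i)q_j(\mu_{i1}-\mu_{j0}-\tau_n)+(1-q_j)q_i(\mu_{j1}-\mu_{i0}-\tau_n).
\]
Each of the two probabilities is within $|q_i-q_j|$ of both $\omega_i$ and $\omega_j$.
Therefore
\[
\E[U\mid\cG]=\omega_i\{\kappa(X_i)-\tau_n\}+\omega_j\{\kappa(X_j)-\tau_n\}+O(|q_i-q_j|).
\]
The pairs are consecutive and $\Fb$ is monotone, so $\sum_{(i,j)}|f_i-f_j|\le1$.
Lemma \ref{lem:basic}(b) gives $\omega_i|\kappa(X_i)-\tau(X_i)|\le e_i$.
By the definition of $\tau_n$ and \eqref{eq:sums},
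\begin{equation}\label{eq:bias}
\sum\E[U\mid\cG]=O_p(1+kc^{-\rho}).
\end{equation}
Since $|U|\le2I(Y_{iT}\ne Y_{jT})$, the conditional variances sum to at most $4\sum q_i=O_p(k)$.
Finally, $\E[D\mid\cG]\ge\sum\omega_i\ge\sum f_i(1-f_i)-\sum e_i\gtrsim k$ with probability approaching one, and $\var(D\mid\cG)\le\E[D\mid\cG]$.
Thus $\widehat\tau-\tau_n=O_p(c^{-\rho}+k^{-1/2})=O_p(\delta_n)$.

\ppart{Part (c)}
Now $c\asymp c_n\log n$, so $k\to\infty$ and $\sqrt k\,c^{-\rho}\to0$.
The preceding bounds in terms of $c$ and $k$ still apply, and \eqref{eq:bias} is $o_p(\sqrt k)$.
Conditioning on the two choices shows that $\var(U\mid\cG)\ge\Prob(Y_{iT}\ne Y_{jT}\mid\cG)/K$.
Hence $V=\sum\var(U\mid\cG)\gtrsim k$ with probability approaching one.
The summands are bounded and conditionally independent, so $\sum U/\sqrt V$ is asymptotically standard normal by Lindeberg's theorem.

It remains to show $\widehat s^{\,2}=V+o_p(k)$.
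First, $|\widehat s^{\,2}-\sum U^2|\lesssim D|\widehat\tau-\tau_n|=O_p(\sqrt k)$.
Second, $\sum U^2=\sum\E[U^2\mid\cG]+O_p(\sqrt k)$ by Chebyshev's inequality.
Third, $\sum\E[U\mid\cG]^2\lesssim\sum q_i^2\le2\Fb(c)\sum f_i+2\sum e_i=o_p(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Set $S_t\equiv0$ and $X_1=\cdots=X_{T-1}=0$.
Then $a=\alpha$, and a pattern has probability $w_j(a)=F(a)^j\Fb(a)^{j'}$.
Let $G$ be the law on $[x_0,\infty)$ with survival function $(x/x_0)^{-1/\lambda}$, and write $[a]$ for a point mass at $a$.
For parts (a) and (b), put $c=c_n$ and fix a small $\eta\in(0,1)$.
Let $\delta=\eta c^{-\rho}$ in part (a) and $\delta=\eta/\log c$ in part (b), where $\rho=0$.
For large $n$,
\begin{equation}\label{eq:budget}
\delta\log c\le\eta,\qquad n\delta^2c^{-1/\gamma}\le\eta^2 .
\end{equation}
Implied constants do not depend on $\eta$.
By the two-point bound, it suffices to separate $\psi$ by a multiple of $\delta$ while keeping $\mathsf H^2\lesssim\delta^2c^{-1/\gamma}+n^{-2}$.
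For $\xi$ and $C$ we set $W\equiv0$.

\ppart{Step 1: The error laws}
Let $F_0=F_{r,1}$.
For $\xi$, let $F_1=F_{r+\delta,\sigma}$ with $\sigma=c^{\delta/(r+\delta)}$.
For $C$, let $F_1=F_{r,\sigma}$ with $\sigma=e^{-\delta}$.
The parameter changes by order $\delta$, and Assumption \ref{ass:tails}(i) holds with a fixed $K$.
Put $\vartheta(x)=\delta\{1+|\log(c/x)|\}$ and $a'=F_1^{-1}\{F_0(a)\}$.
We claim that $\Fb_1(x)\le\Fb_0(x)$ for $x\ge c$ and that, for each fixed $L$,
\begin{equation}\label{eq:close}
\left|\log\frac{\Fb_1(x)}{\Fb_0(x)}\right|\lesssim\vartheta(x)\quad(x\ge1),\qquad
|a'-a|\lesssim x\,\vartheta(x)\quad(1\le x\le c,\ |a|\le Lx).
\end{equation}
For $C$ this is immediate, since $a'=\sigma a$.
For $\xi$, the map $a\mapsto a'$ is odd, and for $x,a\ge0$,
\[
\frac{\Fb_1(x)}{\Fb_0(x)}=\left(\frac{c}{1+x}\right)^{\delta}\left(\frac{1+x}{\sigma+x}\right)^{r+\delta},\qquad
\sigma+a'=(1+a)\left(\frac{c}{1+a}\right)^{\delta/(r+\delta)} .
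\]
The claim follows from $0\le\sigma-1\lesssim\delta\log c\le x\vartheta(x)$ and from $(1+a)|\log\{x/(1+a)\}|\lesssim x$ for $0\le a\le Lx$.

In the pairs for $\xi$ and $C$ below, individuals with $\Delta>c$ have $\alpha=0$.
Their contribution to $\mathsf H^2$ is at most
\begin{equation}\label{eq:far}
\int_c^\infty\frac{(\Fb_1-\Fb_0)^2}{\Fb_0F_0}\,dG\lesssim\int_c^\infty\Fb_0\,\vartheta^2\,dG\lesssim\delta^2c^{-1/\gamma}.
\end{equation}

\ppart{Step 2: The parameters $\xi$ and $C$ in $\exo$}
Draw $\Delta$ from $G$.
If $\Delta>c$, set $\alpha=0$, so that the reference choices are fair coins under both laws.
If $\Delta\le c$, take the points $a_i$ of Lemma \ref{lem:absorb}, and under $P_1$ let $\alpha$ be uniform on $a_1',\ldots,a_N'$.
Because $F_1(a_i')=F_0(a_i)$, pattern probabilities at $a_i'$ under $F_1$ equal $w_j(a_i)$ computed under $F_0$.
Define
\[
z_j=\frac1N\sum_iw_j(a_i)\left\{\Fb_1(a_i'+\Delta)-\Fb_0(a_i+\Delta)\right\},\qquad v=\sum_jz_jv^j .
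\]
We have $|a_i+\Delta|\asymp\Delta$ and $\vartheta(\Delta)\le2\eta$.
So \eqref{eq:close} gives $a_i'+\Delta=(a_i+\Delta)\{1+O(\vartheta(\Delta))\}$, and then
\[
|\Fb_1(a_i'+\Delta)-\Fb_0(a_i+\Delta)|\lesssim\vartheta(\Delta)\Fb_0(a_i+\Delta).
\]
When $a_i+\Delta<0$, this uses symmetry and $F_0\le\Fb_0$ on the negative axis.
At each point, either $\Fb_0(a_i+\Delta)\lesssim\Delta^{-r}$ or $a_i<-\Delta$, and in the latter case $w_j(a_i)\lesssim\Delta^{-jr}$.
Hence $|z_0|\lesssim\vartheta(\Delta)$, and $|z_j|\lesssim\vartheta(\Delta)\Delta^{-r}$ for $j\ge1$.
It follows that $\|v\|\lesssim\vartheta(\Delta)\Delta^\rho\lesssim\eta$ uniformly in $\Delta\le c$.

The first equations in \eqref{eq:system} give $\sum_iv_i=0$, because $\sum_l\binom{T-1}{l}w_l=1$.
For small $\eta$, the numbers $1/N+v_i$ are thus probabilities of at least $1/(2N)$.
Under $P_0$ assign them to the points $a_i$.
By \eqref{eq:system}, every choice history has the same probability under $P_0$ and $P_1$ when $\Delta\le c$, so \eqref{eq:far} bounds $\mathsf H^2$.
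The mass at a constant point keeps $\Prob(A\mid X)$ bounded below, which gives Assumptions \ref{ass:exo} and \ref{ass:tails}(ii).
This proves part (b), and part (a) for $\xi$ and $C$ in $\exo$.

\ppart{Step 3: The parameter $\tau$ in $\exo$}
Use $F_0$, draw $\Delta$ from $G$, and let $\alpha$ be uniform on $\{0,1,\Delta,-\Delta\}$.
At the last three points, $w_j(a)|R(a)-1|$ is of order $\Delta^{-1}$, $\Delta^{-j'r}$, and $\Delta^{-(j-1)r}$.
By \eqref{eq:count} the largest of these is $\gtrsim\Delta^{-\rho}$.
Lemmas \ref{lem:imbalance} and \ref{lem:confound} therefore apply with $\mathcal T=\{\Delta>c\}$ and $\tau\asymp\delta$.
The atom at $-\Delta$ is not needed on $\mathcal T$, so we set $\alpha=0$ there.
Then $\Prob(\mathcal T,Y_T=0)\lesssim c^{-1/\gamma}$, and $\mathsf H^2\lesssim\delta^2c^{-1/\gamma}$.

\ppart{Step 4: Selection through feedback}
Let $F$ be $F_0$ or $F_1$, with parameters $(r_F,\sigma_F)$.
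We label each pattern as lowering or raising.
For $x\in[x_0,c]$ and small $t\ge0$, we construct a law $Q(t)$ for which $\int\Fb(a+x)\,Q(t)(da)$ equals $e^{-t}\Fb(x)$ for a lowering pattern and $e^{t}\Fb(x)$ for a raising one.
Its \emph{cost} is $\int w_j^{-1}dQ(t)$.
Factors $x^{O(\delta)}$ are bounded by \eqref{eq:budget}.

Suppose first that $\rho=dr-\theta$.
Call the pattern lowering if $j'\le d$, and take $Q(t)=(1-\pi)[0]+\pi[x]$, which requires $\pi\lesssim t$.
Otherwise $j\le d+1$ by \eqref{eq:count}, and we take $Q(t)=(1-\pi)[0]+\pi[-x]$, which requires $\pi\lesssim tx^{-r}$.
In both cases the cost is $\lesssim1+tx^{dr}$.

Suppose instead that $\rho=1-\theta/(m'r)$.
Call the pattern lowering if $j'\le m'$.
Otherwise $j\le m'$.
Take $Q(t)=[(\sigma_F+x)(e^{\pm t/r_F}-1)]$, with the plus sign for a lowering pattern.
The cost is $\lesssim1+(tx)^{m'r}$.

Consider kernels $Q_{y,x}$ that are mixtures of $[0]$ and $Q(t)$ with $t\lesssim\vartheta(x)$ for $x\le c$, and equal $[0]$ for $x>c$.
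Since $m'r\ge dr>\theta=1/\lambda$, their costs integrate under $G$ to at most a multiple of
\[
1+\delta c^{dr-\theta}=1+\eta\qquad\text{or}\qquad1+\delta^{m'r}c^{m'r-\theta}=1+\eta^{m'r}
\]
in the two cases.
The measures $\nu_y(da)=w_j(a)^{-1}\int Q_{y,x}(da)G(dx)$ therefore have mass at most a constant $L\ge1$.

Take one such kernel for each pattern and each of the two structures, and put $g=1/(2^{T+1}L)$.
Map each $g\nu_y$ to $(0,1)$ by the error distribution function of its structure, and add the $2^T$ images.
The sum has mass at most $1/2$.
Complete it to a probability law by two equal atoms at $F_0(0)$ and $F_0(1)$, and let this be the law of $F(\alpha)$ in both structures.
Pattern probabilities then agree.
In each structure the law of $\alpha$ dominates its own $g\nu_y$ for every $y$.
By the Radon--Nikodym theorem and disintegration, $\Delta$ can be drawn given $(\alpha,y)$ so that
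\[
\Prob(y,\ \Delta\in dx,\ \alpha\in da)=g\,Q_{y,x}(da)\,G(dx),\qquad x\ge x_0,
\]
with everyone else receiving a prescribed value $\Delta=x_*\le0$.
Both structures lie in $\pre$ for a fixed $K$, and they have the same law of $(y,\Delta)$.

\ppart{Step 5: The parameters $\xi$ and $C$ in $\pre$}
For $x\le c$ put $t=|\log\{\Fb_1(x)/\Fb_0(x)\}|$.
For a lowering pattern, use $Q(t)$ in the structure with the larger $\Fb(x)$ and $[0]$ in the other.
For a raising pattern, use $Q(t)$ in the structure with the smaller $\Fb(x)$ and $[0]$ in the other.
Then $\Prob(Y_T=0\mid y,\Delta=x)$ agrees for $x_0\le x\le c$.
As $\alpha$ is finite, we can take $x_*$ so negative that $\Prob(\Delta=x_*,Y_T=1)\le n^{-2}$ in both structures.
Together with \eqref{eq:far}, this gives $\mathsf H^2\lesssim\delta^2c^{-1/\gamma}+n^{-2}$.

\ppart{Step 6: The parameter $\tau$ in $\pre$}
In both structures use $F_0$, $x_*=0$, and $Q_{y,x}=\frac12[0]+\frac12Q(\delta)$ for $x\le c$.
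In a cell with $x_0\le\Delta\le c$, we have $\bar q=\Fb_0(\Delta)(1+e^{\pm\delta})/2$, while $p=\Fb_0(\Delta)$ with probability at least $1/2$.
Hence $\E[|p-\bar q|\mid\text{cell}]\gtrsim\delta\bar q$.
In a cell with $\Delta=0$, the two completing atoms give each of $\alpha=0$ and $\alpha=1$ a probability bounded away from zero, so $\E[|p-\bar q|\mid\text{cell}]\gtrsim1$.
Lemma \ref{lem:confound} with $\mathcal T=\{\Delta>c\}$ and $\tau\asymp\delta$ completes part (a).

For part (c), $dr<\theta$.
Repeat the last construction with the first form of $Q(t)$ from Step 4, a small fixed $t$, and $c=\infty$.
The integrated cost is finite because $\int x^{dr}G(dx)<\infty$.
Lemma \ref{lem:confound} applies with a constant $v$ and $\mathcal T$ empty, so $\mathsf H=0$.
\end{proof}

\end{document}
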